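# LOWER BOUNDS FOR INFERENCE FROM THE PROJECTIVE SHAPES OF $m+3$ LANDMARKS

Claude

*Autonomous unpublished manuscript*

A configuration of landmarks in $m$ dimensions is seen in $n$ views. Each view is a random projective transformation, with unknown distribution, followed by isotropic normal errors of known variance $\sigma^2$. We ask how well the projective shape of the configuration can be recovered from the projective shapes of the views. For four points on a line with a nonharmonic cross-ratio, it is not identifiable. At every noise level, all the cross-ratios in an interval produce exactly the same distribution of the observed cross-ratio, under suitable distributions of the views within any prescribed open set. For generic configurations of $m+3$ landmarks in any dimension, the minimax risk has order $\sigma/\sqrt n+\sigma^2$ when $\sigma\to0$ and $n$ is bounded by a power of $1/\sigma$. The extrinsic mean of Mardia and Patrangenaru attains this rate. In contrast, the landmark coordinates give the rate $\sigma/\sqrt n$, and for sufficiently many generic landmarks the shapes alone give an error of at most order $\sigma/\sqrt n+\sigma^4$.

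**1. Introduction.** Suppose that a flat scene is photographed from several unknown positions. The images differ by projective transformations, so it is natural to replace each image by its projective shape before doing any statistics. Without measurement error this loses nothing about the projective shape of the scene. With measurement error the observed shapes scatter, and the way they scatter depends on the camera positions. The reduction to shape therefore leaves the nuisance parameters in the model, while discarding most of the information about them.

Mardia and Patrangenaru [12] developed inference along these lines. They used a projective frame to represent the shape of $k$ landmarks by $k-m-2$ axes, and based tests and confidence regions on the extrinsic mean of the axes. Other representations are studied in [6, 8], and distributions of projective invariants under normal errors in [3, 11, 14]. The theory in [12] concerns the mean of the distribution of the observed shapes. This mean differs from the shape of the scene by $O(\sigma^2)$, and one may hope to remove the difference by a better embedding, a likelihood method or a bootstrap correction.

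Experience with other groups supports this hope. For planar similarity shape, the Procrustes mean is consistent under isotropic normal errors [7]. For isometric actions, Miolane, Holmes and Pennec [15] compute the bias of the Fréchet mean and propose bootstrap corrections. For the orthogonal group, invariants of the separate observations give optimal rates [17]. Devilliers et al. [1] prove inconsistency at large noise for some nonisometric actions, but their results concern particular estimators. We know of no earlier lower bound that separates all methods based on projective shapes from methods based on the landmarks.

We prove two such bounds for $k=m+3$, the basic case in which the shape is a single axis. The first says that the distribution of the observed cross-ratio of four points on a line does not determine the true cross-ratio, provided the latter is not harmonic. The second says that, for generic shapes in every dimension, small $\sigma$ and $n$ bounded by a power of $1/\sigma$, no method based on the shapes has a better minimax rate than the extrinsic mean. Both hold when the error distribution is completely known and the views are confined to an arbitrarily small open set.

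Section 2 describes the model. Section 3 treats the cross-ratio, and Section 4 gives the minimax rate. In Section 5 we apply the results to the testing problems of [12]. Section 6 shows that the bias can be reduced if one keeps the landmark coordinates, or has many landmarks.

**2. A model for noisy views.** Let $q=k-m-2\ge1$. A configuration $y$ of $k$ points is in *general position* if no $m+1$ of them lie on a hyperplane. The projective transformation that takes its first $m+2$ points to the standard frame takes the others to axes $[\iota_1:1],\dots,[\iota_q:1]$, as in [12], (2.14). We write $\iota(y)=(\iota_1,\dots,\iota_q)$, and regard $\mathbb R^{mq}$ as an open subset of $P\Sigma_m^k=(\mathbb RP^m)^q$. Let $x(\theta)$ be the registered configuration with shape $\theta$.

Fix a shape $\theta_0$, a closed ball $\Theta$ of positive radius centered at $\theta_0$, and a compact set $\mathcal G\subset PGL(m)$ with nonempty interior. We assume that $gx(\theta)$ lies in $\mathbb R^m$ and is in general position for all $g\in\mathcal G$ and $\theta\in\Theta$. The images are

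$$Y_r=g_rx(\theta)+\sigma Z_r,\qquad r=1,\dots,n. \tag{2.1}$$

Here the views $g_r$ have an unknown distribution $\Pi$ on $\mathcal G$, the $Z_r$ are standard normal in $\mathbb R^{km}$, and all these variables are independent. The noise level $\sigma$ is known. This is an incidental parameter model in the sense of [9]. Let $Q_{\theta,\Pi}$ be the distribution of $\iota(Y_1)$.

Let $j_k$ be the embedding used in [12], which sends each axis $[v]$, $\|v\|=1$, to $vv^T$. Its chord distance $\rho$ is equivalent on $\Theta$ to the Euclidean distance.

DEFINITION 2.1. A *shape procedure* is an estimator, test or confidence region that uses the data only through $\iota(Y_1),\dots,\iota(Y_n)$. The minimax risk of shape estimators is

$$R_n(\sigma)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ \Pi}\ \mathbb E\,\rho(\hat\theta,\theta).$$

A change of frame, or the standardization of [8], gives the same class of procedures. Constants below may depend on $m,k,\Theta$ and $\mathcal G$.

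PROPOSITION 2.1. *For $\sigma\le1$, the extrinsic sample mean has risk at most $C(\sigma/\sqrt n+\sigma^2)$.*

PROOF. The map $j_k\circ\iota$ is bounded, and it is smooth near the compact set of configurations $gx(\theta)$. By Taylor's formula, $j_k(\iota(Y_r))-j_k(\theta)$ has mean $O(\sigma^2)$ and second moment $O(\sigma^2)$. The average of the $j_k(\iota(Y_r))$ is therefore at expected distance $O(\sigma/\sqrt n+\sigma^2)$ from $j_k(\theta)$. Passing to a nearest point of the embedded shape space at most doubles this distance. □

**3. Distributions of the cross-ratio.** In this section $m=1$ and $k=4$, so that

$$\iota(y)=\frac{(y_1-y_3)(y_2-y_4)}{(y_1-y_4)(y_2-y_3)}.$$

General position excludes the values $0$ and $1$. The values $-1,\frac12,2$ are called *harmonic*.

THEOREM 3.1. *Suppose $\theta_0$ is not harmonic. For every $\sigma>0$ there are $\epsilon>0$ and distributions $\Pi_\theta$ on $\mathcal G$, for $|\theta-\theta_0|<\epsilon$, such that $Q_{\theta,\Pi_\theta}$ does not depend on $\theta$.*

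If the theorem failed, some function of the observed cross-ratio would have an expectation that changes sign between two nearby orbits. We show that such expectations satisfy an overdetermined system of differential equations, and that a solution which is positive on one orbit cannot change sign so quickly. The use of differential operators for nuisance parameter problems in exponential families goes back to Wijsman [20].

*The differential equations.* Put

$$a_1=\frac{y_1+y_2-y_3-y_4}{2\sigma},\quad a_2=\frac{y_1-y_2+y_3-y_4}{2\sigma},\quad a_3=\frac{y_1-y_2-y_3+y_4}{2\sigma},$$

and $A_j=a_j^2$. The errors in $a$ are standard normal, and $\iota=(A_1-A_3)/(A_1-A_2)$. Configurations of shape $\theta_0$ lie on the cone $S=\{\ell=0\}$, where

$$\ell=\alpha_1A_1+\alpha_2A_2+\alpha_3A_3,\qquad \alpha=(1-\theta_0,\ \theta_0,\ -1). \tag{3.1}$$

The $\alpha_j$ are nonzero and sum to zero. They are distinct because $\theta_0$ is not harmonic. Define

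$$\mathcal E=\sum_ja_j\partial_j,\qquad T=\partial_1\partial_2\partial_3,\qquad B=a_1\partial_2\partial_3+a_2\partial_1\partial_3+a_3\partial_1\partial_2,$$

and consider, for a parameter $h$, the system

$$\Delta U=h(\mathcal E+3)U,\qquad 3TU=hBU. \tag{3.2}$$

If $\phi$ is a constant plus a smooth function of compact support, then

$$U(a)=e^{\|a\|^2/2}\,\mathbb E\,\phi(\iota(a+Z))=(2\pi)^{-3/2}\int\phi(\iota(v))\,e^{a\cdot v-\|v\|^2/2}\,dv \tag{3.3}$$

is an entire solution of (3.2) with $h=1$. Indeed, the vector fields $X=v$ and $X=(v_2v_3,v_1v_3,v_1v_2)$ annihilate $\phi\circ\iota$, which is bounded and is smooth outside four lines. Hence $\int\phi(\iota(v))\operatorname{div}(Xe^{a\cdot v-\|v\|^2/2})\,dv=0$. The two divergences are the exponential multiplied by

$$3+a\cdot v-\|v\|^2\qquad\text{and}\qquad a_1v_2v_3+a_2v_1v_3+a_3v_1v_2-3v_1v_2v_3,$$

which gives (3.2).

Let $a^0$ be a real point with shape $\theta_0$ and no zero coordinate. Near $a^0$ we use analytic coordinates $(z,\theta)$, where $z\in\mathbb R^2$, $z(a^0)=0$ and $\theta=\iota(a)$.

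LEMMA 3.1. (a) *For $N\ge5$, each derivative of order $N$ of a solution of (3.2) near $a^0$ is a fixed linear combination of derivatives of lower order and of derivatives of order $N$ in $z$ alone. The coefficients are analytic in $a$ and polynomial in $h$.*

(b) *There is a real differential operator $L$ in $z$ alone, with coefficients analytic in $(z,\theta)$ and positive definite principal symbol, which annihilates every solution of (3.2) with $h=1$.*

PROOF. The principal symbols $p_1^2+p_2^2+p_3^2$ and $p_1p_2p_3$ have six common projective zeros,

$$p=e_j+\mathrm ie_l,\qquad j\ne l. \tag{3.4}$$

The conic and the cubic thus meet transversally. By Max Noether's theorem, every form vanishing at these six points lies in the ideal generated by the two symbols.

The restrictions of the covectors (3.4) to the tangent plane of $S$ at $a^0$ are pairwise linearly independent. Otherwise the normal $(\alpha_ja_j^0)$, which is real and has no zero entry, would lie in the span of two of them. This is impossible if they span a coordinate plane. In the remaining case, up to scalars and relabeling, they are $e_1\pm\mathrm ie_2$ and $e_1\pm\mathrm ie_3$. A real vector in their span has purely imaginary coefficients, so its first entry is zero.

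Binary forms of degree $N\ge5$ take arbitrary values at six pairwise independent vectors. Every symbol of degree $N\ge5$ is therefore congruent, modulo the ideal, to the symbol of an operator in $z$ alone. This proves (a).

For (b) we use a standard argument with good filtrations; compare [5], Chapter 2. Let $\mathcal M$ be the ring of germs at $a^0$ of real analytic differential operators, modulo the left ideal generated by (3.2) with $h=1$. Let $\mathcal D$ be the ring of such operators in $z$ alone. Subscripts will denote the filtrations by order. By (a), $\operatorname{gr}\mathcal M$ is finitely generated over the Noetherian ring $\operatorname{gr}\mathcal D$. So is the graded submodule induced by $\mathcal D\cdot1$. Hence, for some $N_0$ and all $N$,

$$(\mathcal D\cdot1)\cap\mathcal M_N\subset\mathcal D_{N+N_0}\cdot1.$$

The six restricted directions form three conjugate pairs, so there is $K\in\mathcal D_6$ whose symbol is positive definite and vanishes at all six. This symbol lies in the ideal, and thus $K\mathcal M_N\subset\mathcal M_{N+5}$. For $N=N_0+1$ we obtain $K^N\cdot1=K'\cdot1$ with $K'\in\mathcal D_{6N-1}$. Take $L=K^N-K'$. □

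*Solutions that vanish on an orbit.* The next proof uses a device from web geometry, where an infinitesimal symmetry is made to act on the space of abelian relations [13].

LEMMA 3.2. *Let $H$ be a formal power series at $a^0$ that vanishes on $S$. If $\Delta H$ and $TH$ are polynomials, then $H$ is a polynomial divisible by $\ell$.*

PROOF. Choose $D\ge5$ so that $\Delta H$ and $TH$ have degree at most $D-3$. For $d>D$, the term of degree $d$ of $H$ is annihilated by $\Delta$ and $T$. By the description of the ideal above, it is a combination of the six powers $(p\cdot(a-a^0))^d$. These powers are linearly independent, even on the tangent plane of $S$. The lowest term of $H$ vanishes on that plane, so it has degree at most $D$.

Thus the series satisfying the hypotheses with this $D$ form a finite-dimensional space. This space is invariant under $\mathcal E$, so $P(\mathcal E)H=0$ for some nonzero polynomial $P$. Write

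$$H=H_0+\sum_pF_p(p\cdot a),$$

where $H_0$ is a polynomial and $F_p(w)$ is a formal series at $p\cdot a^0\ne0$. By independence of the powers, each $P(w\,d/dw)F_p$ is a polynomial. Hence $F_p$ is a finite combination of functions $w^\lambda(\log w)^r$. The identity $H=0$ now continues analytically on the complex cone with the planes $p\cdot a=0$ removed, which is a connected manifold.

Take $p=e_1+\mathrm ie_2$ and the point $a=(1,\mathrm i,\sqrt{(\alpha_2-\alpha_1)/\alpha_3})$ of the complex cone. There $p\cdot a=0$, and $p\cdot a$ has nonzero differential along the cone because $a_3\neq0$. The other five linear forms do not vanish, since

$$a_2+\mathrm ia_1=2\mathrm i,\qquad A_1+A_3=-2\alpha_1/\alpha_3,\qquad A_2+A_3=2\alpha_2/\alpha_3.$$

Therefore a branch of $F_p$ is holomorphic at $0$, and $F_p$ is a polynomial. The other five cases are symmetric. Finally, $\ell$ is irreducible, so it divides $H$. □

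LEMMA 3.3. (a) *A polynomial that is divisible by $\ell$ and annihilated by $\Delta$ and $T$ is a constant multiple of $\ell$.*

(b) *No nonzero harmonic form of degree $8$ that is even in each variable is divisible by $\ell$.*

PROOF. (a) We may assume that the polynomial is homogeneous of degree $d\ge3$ and has a definite parity in each variable. It is a combination of the six powers $(a_j+\mathrm ia_l)^d$, and we must show that it is zero.

Suppose $d$ is odd. Up to relabeling, the polynomial is

$$a_1^d\{\lambda F(A_2/A_1)+\lambda'F(A_3/A_1)\},\qquad F(x)=\operatorname{Re}(1+\mathrm i\sqrt x)^d,$$

where $F$ is a nonconstant polynomial. On $S$ we have $A_3/A_1-1=-(\alpha_2/\alpha_3)(A_2/A_1-1)$, and $|\alpha_2|\ne|\alpha_3|$. Unless $\lambda=\lambda'=0$, the finite zero set of $F$ is invariant under this dilation, and so equals $\{1\}$. But $F(1)\ne0$.

Suppose $d=2\nu$. The three imaginary parts of the powers have different parities, and each involves only two variables, so none is divisible by $\ell$. There remain $X_3=\operatorname{Re}(a_1+\mathrm ia_2)^d$ and its cyclic permutations $X_1,X_2$. Restrict them to the line

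$$A_j=1+\varepsilon v_j,\qquad v=(\alpha_2-\alpha_3,\ \alpha_3-\alpha_1,\ \alpha_1-\alpha_2),$$

on which $\ell=0$. The $v_j$ are distinct and sum to zero, and $(v_1-v_2)^2=2\|v\|^2-3v_3^2$. The form $X_3$ is $(A_1+A_2)^\nu$ times the Chebyshev polynomial of degree $\nu$ evaluated at $(A_1-A_2)/(A_1+A_2)$. Up to a nonzero constant, and a factor $\varepsilon$ if $\nu$ is odd, it therefore equals

$$(1-\varepsilon v_3/2)^{2\lfloor\nu/2\rfloor}-\gamma\varepsilon^2(2\|v\|^2-3v_3^2)+O(\varepsilon^3),$$

where $\gamma>0$ depends only on $\nu$. The coefficients of $1,\varepsilon,\varepsilon^2$ have exact degrees $0,1,2$ in $v_3$. By the Vandermonde determinant, $X_1,X_2,X_3$ are independent on the line.

(b) The harmonic forms in question make up a space of dimension $15-10=5$. Take the $X_j$ above with $d=8$, and let $X_j'=\frac{128}9\|a\|^8P_8(a_j/\|a\|)$, where $P_8$ is the Legendre polynomial. On the same line put $x_j=\varepsilon v_j$, $u=\frac12\sum x_j^2$ and $w=x_1x_2x_3$. Then

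$$X_j=(2-x_j)^4-8(2-x_j)^2(4u-3x_j^2)+8(4u-3x_j^2)^2,$$

$$X_j'=176+928x_j-792x_j^2-1144x_j^3+715x_j^4.$$

Since $x_j^3=ux_j+w$, these reduce to

$$X_j=(16-128u-104w+128u^2)+(-32+24u+97w)x_j+(120-127u)x_j^2,$$

$$X_j'=(176-1144w)+(928-1144u+715w)x_j+(-792+715u)x_j^2.$$

Suppose $\sum\lambda_jX_j+\sum\lambda_j'X_j'$ vanishes on the line, with $\sum\lambda_j'=0$. The constant term gives $\sum\lambda_j=0$. The terms in $\varepsilon$ and $\varepsilon^3$ give $\sum\lambda_jv_j=\sum\lambda_j'v_j=0$, because $32\cdot1144\ne24\cdot928$. The terms in $\varepsilon^2$ and $\varepsilon^4$ then give $\sum\lambda_jv_j^2=\sum\lambda_j'v_j^2=0$, because $120\cdot715\ne127\cdot792$. Hence $\lambda=\lambda'=0$. These combinations thus fill the five-dimensional space, and no nonzero one vanishes on $S$. □

PROPOSITION 3.1. *A holomorphic solution of (3.2) with $h=1$ near $a^0$ that vanishes on $S$ is zero.*

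PROOF. By Lemma 3.1(a), the Taylor coefficients of a solution vanishing on $S$ are linear functions of its 4-jet at $a^0$, with coefficients in $\mathbb C[h]$. The requirement that the resulting series solve (3.2) and vanish on $S$ is a homogeneous linear system for the 4-jet, with entries in $\mathbb C[h]$.

Suppose $U$ is a nonzero solution for $h=1$. Then $U(\sqrt h\,a)$ is a nonzero solution for each $h$ near $1$, so the maximal minors of the system vanish identically. The system therefore has a solution over $\mathbb C[h]$ that is not divisible by $h$. This gives formal series $U_0\ne0,U_1,\dots$, vanishing on $S$, with

$$\Delta U_j=(\mathcal E+3)U_{j-1},\qquad 3TU_j=BU_{j-1},\qquad U_{-1}=0.$$

By Lemma 3.2 they are polynomials divisible by $\ell$. Put

$$V_j=\frac5{2j+5}\,\frac{(\|a\|^2/2)^j}{j!}\,\ell.$$

Since $\ell$ is harmonic, $\Delta V_j=(\mathcal E+3)V_{j-1}$. For a function $f$ of $\|a\|^2/2$, the relation $\sum\alpha_j=0$ gives

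$$T(\ell f)=a_1a_2a_3\,\ell f''',\qquad B(\ell f)=3a_1a_2a_3\,\ell f''.$$

Thus $V_0,V_1,V_2$ satisfy both recursions. By Lemma 3.3(a), after multiplying $\sum h^jU_j$ by a scalar series in $h$, we may assume that $U_j=V_j$ for $j\le2$. Then $H=U_3-V_3$ is harmonic and divisible by $\ell$, and

$$TH=\left(\tfrac59-\tfrac5{11}\right)a_1a_2a_3\,\ell\ne0.$$

The part of $H$ that has degree $8$ and is even in each variable is therefore nonzero. This contradicts Lemma 3.3(b). □

*Compactness and positivity.* We use two classical estimates for linear equations with analytic coefficients.

(i) A solution of an elliptic equation on a neighborhood $\Omega$ of a point extends holomorphically to a fixed complex neighborhood of that point. There it is bounded by a constant times its $L^1(\Omega)$ norm [16].

(ii) Near a point of a noncharacteristic hypersurface, a holomorphic solution is bounded by a constant times the supremum of its Cauchy data over a fixed complex neighborhood in the hypersurface ([4], Section 9.4).

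The neighborhoods and constants are locally uniform when the coefficients depend analytically on a parameter.

LEMMA 3.4. *Let $U_\nu$ be entire solutions of (3.2) with $h=1$, and let $\theta_\nu\to\theta_0$. Suppose $I_\nu=\int_\Omega|U_\nu(z,\theta_\nu)|\,dz$ is bounded, for a neighborhood $\Omega$ of $0$. Then the $U_\nu$ are uniformly bounded on a complex neighborhood of $a^0$.*

PROOF. By Lemma 3.1(b) and (i), $U_\nu(\cdot,\theta_\nu)$ is bounded by $CI_\nu$ on a complex neighborhood of $0$. Let $M_\nu$ be the norm of the 4-jet of $U_\nu$ at $(0,\theta_\nu)$. By Lemma 3.1(a), along complex segments in $z$ the 4-jet satisfies a linear differential equation whose forcing term involves only derivatives of $U_\nu$ in $z$. Hence the Cauchy data on $\theta=\theta_\nu$ are bounded by $C(I_\nu+M_\nu)$. This surface is noncharacteristic for $\Delta$, so (ii) gives $|U_\nu|\le C(I_\nu+M_\nu)$ on a fixed complex neighborhood of $a^0$ for large $\nu$.

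If $M_\nu$ were unbounded, a subsequence of $U_\nu/M_\nu$ would converge to a solution that vanishes on $S$ and has a nonzero 4-jet. Proposition 3.1 excludes this. □

PROOF OF THEOREM 3.1. Choose $a^0$ to come from a view in the interior of $\mathcal G$, and hold $y_1+\dots+y_4$ fixed. For small $r$ and $\theta$ near $\theta_0$, each $(z,\theta)$ with $\|z\|\le r$ is then $gx(\theta)$ for a view $g\in\mathcal G$ depending continuously on $(z,\theta)$. Take $r$ so small that $L$ is defined near this disc and Lemma 3.4 applies at each of its points.

Let $d$ be the order of $L$, let $L^*$ be its formal adjoint, and put $\psi=r^2-\|z\|^2$. Near $\|z\|=r$, the function $L^*(\psi^{d+1})$ equals $(d+1)!\,\psi$ times the symbol of $L$ at $d\psi$, plus $O(\psi^2)$. It is therefore at least $\psi/C$ on an annulus $r'\le\|z\|\le r$, with $0<r'<r$, uniformly for $\theta$ near $\theta_0$. Every entire solution satisfies $\int_{\|z\|\le r}U\,L^*(\psi^{d+1})\,dz=0$. Fix $r''\in(r',r)$. If $U(\cdot,\theta)\ge0$ on $\|z\|\le r$, it follows that

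$$\int_{\|z\|\le r''}U(z,\theta)\,dz\le C\int_{\|z\|\le r'}U(z,\theta)\,dz. \tag{3.5}$$

Let $\Pi_{\theta_0}$ correspond to the density proportional to $e^{\|a\|^2/2}$ on the disc $\|z\|\le r'$, $\theta=\theta_0$. Suppose that, for a sequence $\theta_\nu\to\theta_0$, the distribution $Q_{\theta_0,\Pi_{\theta_0}}$ is not of the form $Q_{\theta_\nu,\Pi}$ with $\Pi$ carried by $\|z\|\le r$. Distributions of that form make up a convex set, which is compact in the weak topology defined by the functions $\phi$ in (3.3). The separation theorem gives solutions $U_\nu$ with

$$U_\nu(z,\theta_\nu)>0\quad(\|z\|\le r),\qquad \int_{\|z\|\le r'}U_\nu(z,\theta_0)\,dz<0. \tag{3.6}$$

Normalize them by $\int_{\|z\|\le r'}U_\nu(z,\theta_\nu)\,dz=1$. By (3.5) and Lemma 3.4, they are uniformly bounded on a complex neighborhood of the disc $\|z\|\le r'$, $\theta=\theta_0$. Their derivatives in $\theta$ are then bounded near this disc, so the integral in (3.6) tends to $1$. This contradiction proves the theorem. □

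**4. The rate of the extrinsic mean.** Theorem 3.1 does not say how large $\epsilon$ is. We now measure the obstruction at small noise, in every dimension.

THEOREM 4.1. *Let $k=m+3$. There is a proper algebraic subset $\mathcal Z_m$ of $\mathbb R^m$, with $\mathcal Z_1=\{-1,0,\frac12,1,2\}$, having the following property. If $\theta_0\notin\mathcal Z_m$, there is a constant $C$ such that, for every integer $J\ge1$, all sufficiently small $\sigma$ and all $n\le\sigma^{-J}$,*

$$C^{-1}\left(\frac\sigma{\sqrt n}+\sigma^2\right)\le R_n(\sigma)\le C\left(\frac\sigma{\sqrt n}+\sigma^2\right).$$

*The constant $C$ does not depend on $J$, and the extrinsic sample mean attains the upper bound.*

For $\mu=gx(\theta_0)$ and $t\in\mathbb R^m$, write

$$t\cdot\iota(\mu+Z)=t\cdot\theta_0+L_t(Z)+H_t(Z)+O(\|Z\|^3),$$

with $L_t$ linear and $H_t$ quadratic. For standard normal $Z$, define

$$W_g(t)=\mathbb EL_t(Z)^2,\qquad b_g(t)=\mathbb EH_t(Z),\qquad c_g(t)=H_t\big(\mathbb E[ZL_t(Z)]\big).$$

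These forms in $t$ are quadratic, linear and cubic. They describe the leading covariance, bias and skewness of the observed shape. The main step is to show that, by reweighting the views, we can alter the bias while preserving the covariance and skewness.

PROPOSITION 4.1. *There is a set $\mathcal Z_m$ as in Theorem 4.1 such that the following holds for $\theta_0\notin\mathcal Z_m$. There are a closed ball $\mathcal B$ of positive definite quadratic forms and smooth maps $g_1,\dots,g_N:\mathcal B\to\mathcal G$ with $W_{g_l(W)}=W$. For each $W\in\mathcal B$, the triples $(1,b_{g_l(W)},c_{g_l(W)})$ span the direct sum of the constants, the linear forms and the cubic forms.*

PROOF. *Case $m=1$.* Use the coordinates of Section 3 with $\sigma=1$. Put $M=A_1-A_2$, $M'=\alpha_1A_1-\alpha_2A_2$ and $\ell_r=\sum\alpha_j^rA_j$. Expanding $\iota-\theta_0=\ell/M$ on $\ell=0$ gives

$$W=\frac{4\ell_2}{M^2},\qquad \frac bW=-\frac{M'}{\ell_2},\qquad\frac{c-Wb}{W^2}=\frac{M\ell_3}{4\ell_2^2}.$$

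On the plane $\ell=0$, none of $M,M',\ell_3$ is proportional to $\ell_2$. For $M$, evaluate at $A=(1,1,1)$. For the other two, note that $(1,-1,0)$ and $(\alpha_j^2)$ are outside the span of $(1,1,1)$ and $\alpha$. Hence $W$ and $x=M/\ell_2$ are local coordinates. For fixed $W$, the functions $1,b,c$ are polynomials in $x$ of exact degrees $0,1,2$, so three nearby values of $x$ suffice.

*Case $m\ge2$.* We compute $b$ and $c$ by the Gale transform [2], and deduce independence from their poles at complex views.

*Step 1: coordinates.* Regard a configuration as a $k\times m$ matrix. Its affine dependencies form a plane in $\mathbb R^k$. The coordinatewise ratios of two basis vectors are $k$ distinct points $\tau_i$ of the projective line, defined up to a Möbius transformation. By [12], (2.5), a suitable basis gives $\tau=(\iota,1,0,\infty)$. Thus $t\cdot\iota=f(\tau)$ for a Möbius invariant function $f$.

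Fix a real representative $\tau$ of $\theta_0$ with finite entries, and put $\pi(s)=\prod_i(s-\tau_i)$. The derivatives $f_i$ at $\tau$ range, as $t$ varies, over the solutions of $\sum f_i\tau_i^r=0$, $r=0,1,2$. Hence

$$P_t(s)=\pi(s)\sum_i\frac{f_i}{\tau_i-s}$$

ranges over the polynomials of degree at most $m-1$.

The dependencies of $\mu$ are spanned by the columns $w=(w_i)$ and $(w_i\tau_i)$ of a $k\times2$ matrix $\kappa$. Both columns sum to zero, so $w_i=\chi(\tau_i)/\pi'(\tau_i)$ with $\deg\chi\le m$. Conversely, any such real $\chi$ with no zero among the $\tau_i$ determines $\mu$ up to an affine transformation. On an open dense set of views we may take $\chi(s)=\prod_{j=1}^m(s-s_j)$, with distinct, possibly complex, roots. With bilinear dot products, put

$$\pi_j=\pi(s_j),\quad P_j=P_t(s_j),\quad\kappa_j=\big(w_i(\tau_i-s_j)\big)_i,\quad e_j=\big(w_i/(\tau_i-s_j)\big)_i,$$

$$G_{jl}=\kappa_j\cdot\kappa_l,\qquad u_j=w\cdot\kappa_j.$$

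All of these are polynomial in $s=(s_1,\dots,s_m)$.

*Step 2: the expansion.* Let $E$ have columns $e_j$. The columns of $\kappa$ and $E$ are a basis of the vectors with sum zero, so $\mu^TE$ is invertible. Put $X=-(\mu^TE)^{-1}Z^T$, and write its $j$th row as $\pi_j\zeta_j^T$. Then $\mathbb E\zeta_j\zeta_l^T=\Sigma_{jl}I_k$ for a symmetric matrix $\Sigma$.

The dependencies of $\mu+Z$ are spanned by the columns of $\kappa+E\eta$, where $\eta=(I-XE)^{-1}X\kappa$. If $\eta$ has rows $(\eta_j^0,\eta_j^1)$, the new ratios satisfy

$$\tau_i'-\tau_i=\Big(\sum_j\frac{\eta_j^1-s_j\eta_j^0}{\tau_i-s_j}-\sum_j\eta_j^0\Big)\Big/\Big(1+\sum_j\frac{\eta_j^0}{\tau_i-s_j}\Big).$$

Put $\beta_j=\zeta_j\cdot\kappa_j$ and $\gamma_j=\zeta_j\cdot w$. Expanding $f(\tau')$ and using translation invariance, we find $L_t=\sum_jP_j\beta_j$ and

$$H_t=\sum_{j,l}\Big[\tfrac12F_{jl}\beta_j\beta_l-D_{jl}\beta_j\gamma_l+P_j\pi_l\big\{\gamma_j\gamma_l+(\zeta_j\cdot e_l)(\zeta_l\cdot\kappa_j)\big\}\Big]. \tag{4.1}$$

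Here

$$F_{jl}=\sum_{i,i'}\frac{\pi_j\pi_lf_{ii'}}{(\tau_i-s_j)(\tau_{i'}-s_l)},\qquad D_{jl}=\sum_i\frac{\pi_j\pi_lf_i}{(\tau_i-s_j)(\tau_i-s_l)}$$

are polynomial in $s$. The form $c$ is (4.1) evaluated at $\zeta_j=\sum_l\Sigma_{jl}P_l\kappa_l$. Thus $b=b_{s,\Sigma}$ and $c=c_{s,\Sigma}$ are polynomial in $s$, and are homogeneous in $\Sigma$ of degrees one and two.

The $P_j$ are a basis of the linear forms in $t$. In this basis the matrix of $W$ is

$$W_{jl}(s)=\Sigma_{jl}G_{jl}(s). \tag{4.2}$$

No $G_{jl}$ vanishes identically, as one sees by taking real $s$ with $s_j=s_l$. Replacing $\mu$ by $\mu A$ preserves $\chi$, and makes $\Sigma$ an injective linear function of $(AA^T)^{-1}$. Hence $g\mapsto(\chi,W)$ is a submersion wherever all $G_{jl}\ne0$. It therefore has a smooth section with values in $\mathcal G$ on a product of open sets.

By (4.2), for fixed $W$ the forms $b,c$ are rational functions of $s$. It suffices to show that, for generic $\tau$ and $W$, there is no nontrivial identity in $s$ of the form

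$$\lambda_0+b(t^0)+\Lambda(c)=0, \tag{4.3}$$

where $t^0\in\mathbb R^m$ and $\Lambda$ is a linear functional on cubic forms. For then finitely many $\chi$ in any open set give spanning triples, and these still span for nearby $W$.

*Step 3: the poles.* We use the following sets $I$ of unordered pairs of indices:

$$I_1=\{11\}\quad(m\ge2),\qquad I_2=\{12\}\quad(m\ge3),\qquad I_3=\{11,23\}\quad(m\ge5).$$

The set $I_r$ involves the indices $1,\dots,r$. Call the next $|I_r|$ variables $s_j$ *auxiliary*. We claim that, for generic $\tau$ and each available $I_r$, there is $s^*\in\mathbb C^m$ with distinct entries such that:

1. $s_j^*=\tau_j$ for $j\le r$, and $G_{jl}=0$ exactly for $jl\in I_r$;
2. the Jacobian of these $G_{jl}$ in the auxiliary variables is nonsingular;
3. $u_j\neq0$ for $j\le r$, and, if $r=3$,
$$\Gamma:=u_1(u_2+u_3)+(\kappa_3\cdot e_1)G_{12}+(\kappa_2\cdot e_1)G_{13}\ne0.$$

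To see this, allow complex $\tau$, let its last three entries be $-1,0,1$, and take $s_j=\tau_j$ for all $j\le m$. Then $w=(0,\dots,0,\frac12,-1,\frac12)$, so that

$$G_{jl}=\tfrac12(1+3s_js_l),\qquad u_j=-\tfrac32s_j,$$

$$\frac{\partial G_{jl}}{\partial s_v}=-2\sum_{i>m}w_i^2\,\frac{(\tau_i-s_j)(\tau_i-s_l)}{\tau_i-s_v}\qquad(v\ne j,l).$$

For $I_1$ take $s_1=\mathrm i/\sqrt3$. For $I_2$ take a generic pair with $s_1s_2=-\frac13$. For $I_3$ take $s_1=\mathrm i/\sqrt3$ and $s_2s_3=-\frac13$, with $s_2$ close to but different from $s_1$; then $\Gamma$ is close to $2u_1^2\ne0$. For $jl\in I_r$, the displayed derivatives are linearly independent rational functions of $s_v$, as their residues show. A generic choice of the remaining entries therefore gives conditions 1–3.

By the implicit function theorem, $s^*$ exists for an open set of $\tau\in\mathbb C^k$. The set of such $\tau$ is constructible, so it contains a nonempty Zariski open set. Intersect these sets over $r$ and over all relabelings of $\tau$. Every $\theta_0$ outside a proper algebraic set $\mathcal Z_m$ has a representative in the intersection. We can take it real, since the real Möbius transformations are Zariski dense in the complex ones.

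*Step 4: independence.* Choose $W$ generic, so that all $W_{jl}$ are nonzero at the finitely many points $s^*$, and suppose (4.3) holds. Through $s^*$ there is a curve on which $s_1$ varies freely, $s_2,\dots,s_r$ stay fixed and $G_{jl}=0$ for $jl\in I_r$. Let $s$ be a point of this curve near $s^*$, and let $\Sigma$ have nonzero entries exactly in the positions $I_r$.

By condition 2 we can approach $s$ along a path on which $G_{jl}=\varepsilon W_{jl}(s)/\Sigma_{jl}$ for $jl\in I_r$. The matrix determined by (4.2), multiplied by $\varepsilon$, tends to $\Sigma$. Multiplying (4.3) by $\varepsilon^2$ and letting $\varepsilon\to0$ gives

$$\Lambda(c_{s,\Sigma})=0. \tag{4.4}$$

In evaluating $c_{s,\Sigma}$ from (4.1), all the $\beta_j$ vanish, and $\pi_2=\dots=\pi_r=0$. Take the nonzero entries of $\Sigma$ equal to $1$, except that $\Sigma_{23}=\lambda$ is arbitrary. In the three cases we obtain

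$$c_{s,\Sigma}=\pi_1u_1^2P_1^3,\qquad c_{s,\Sigma}=2\pi_1u_2^2P_1P_2^2,\qquad c_{s,\Sigma}=\pi_1(u_1^2P_1^3+\lambda\Gamma P_1P_2P_3).$$

The second formula uses the identity $(w\cdot w)G_{22}=u_2^2-u_1u_2$, valid when $G_{12}=0$.

Now $\Lambda$ is determined by the symmetric polynomial

$$\Phi(x,y,z)=\Lambda\big(P_t(x)P_t(y)P_t(z)\big),$$

which has degree at most $m-1$ in each variable. We apply (4.4), with all relabelings of $\tau$.

If $m=2$, then $\Phi(x,x,x)\equiv0$. A symmetric multiaffine polynomial is determined by its diagonal, so $\Phi=0$.

If $m=3$ or $4$, then $\Phi(x,\tau_i,\tau_i)\equiv0$ for all $i$. Since $2m-2<m+3$, we get $\Phi(x,y,y)\equiv0$. By symmetry $\Phi$ is divisible by $\{(x-y)(y-z)(z-x)\}^2$, which has degree $4$ in each variable. So $\Phi=0$.

If $m\ge5$, then $\Phi(x,\tau_i,\tau_{i'})\equiv0$ for all $i\ne i'$, and again $\Phi=0$.

Thus $\Lambda=0$. Return to $I_1$ at $s=s^*$, and multiply (4.3) by $\varepsilon$ instead of $\varepsilon^2$. For $t=t^0$, (4.1) gives

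$$0=b_{s^*,\Sigma}(t^0)=-\pi'(\tau_1)^2u_1f_1.$$

Relabeling shows that every $f_i$ vanishes. Hence $t^0=0$, and then $\lambda_0=0$. □

LEMMA 4.1. *Fix $\delta\in\mathbb R^m$, and let $Y=gx(\theta_0+\sigma^2\delta)+\sigma Z$. Uniformly in $g\in\mathcal G$, the distribution of $(\iota(Y)-\theta_0)/\sigma$ is within $O(\sigma^{2J})$ in total variation of the signed measure with Fourier transform*

$$e^{-W_g(t)/2}\sum_{j<2J}\sigma^jp_j(\mathrm it;g,\delta).$$

*Here $p_j$ is a real polynomial with the parity of $j$ and with coefficients smooth in $g$. Moreover, $p_0=1$ and $p_1(t)=\delta\cdot t+b_g(t)+c_g(t)$.*

PROOF. The map $\Psi(u,v)=g\exp(v)x(\theta_0+u)$, with $v$ in the Lie algebra of $PGL(m)$, is a diffeomorphism on a small fixed ball. The probability that $Y$ is outside its image is exponentially small. On the rescaled ball, $\Psi^{-1}(Y)/\sigma$ has density

$$(2\pi)^{-km/2}\exp\Big\{-\frac{\|\Psi(\sigma u,\sigma v)-\Psi(\sigma^2\delta,0)\|^2}{2\sigma^2}\Big\}\,|\det\Psi'(\sigma u,\sigma v)|.$$

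This is smooth at $\sigma=0$, and it is unchanged when $(\sigma,u,v)$ changes sign. Its Taylor coefficient of order $j$ in $\sigma$ is a normal density times a polynomial with the parity of $j$. The remainder after $2J$ terms is bounded by $C\sigma^{2J}e^{-\|(u,v)\|^2/C}$. Integrating out $v$ gives the expansion. The formula for $p_1$ follows from $\mathbb E[H_t(Z)e^{\mathrm iL_t(Z)}]=e^{-W_g(t)/2}\{b_g(t)-c_g(t)\}$. □

PROOF OF THEOREM 4.1. The upper bound is Proposition 2.1. With a single fixed view, two shapes at distance a small multiple of $\sigma/\sqrt n$ give normal samples with small Kullback–Leibler divergence. Le Cam's two-point bound ([19], Chapter 2) gives $R_n(\sigma)\ge\sigma/(C\sqrt n)$.

For the term $\sigma^2$ we construct $\delta\ne0$, not depending on $J$, and distributions $\Pi,\Pi'$ such that

$$\|Q_{\theta_0,\Pi}-Q_{\theta_0+\sigma^2\delta,\Pi'}\|_{TV}=O(\sigma^{2J}). \tag{4.5}$$

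For $n\le\sigma^{-J}$ the distance between the product measures then tends to zero, and the two-point bound finishes the proof.

Write the ball $\mathcal B$ as $\{\psi\ge0\}$, where $\psi(W)=r^2-\|W-W_0\|^2$. Let $\omega$ be the probability density on $\mathcal B$ proportional to $e^{-1/\psi}$. Let $\mathcal A$ be the space of functions $\omega\psi^{-d}f$, with $d\ge0$ an integer and $f$ smooth on $\mathcal B$. It is closed under differentiation and under multiplication by smooth functions. For $f\in\mathcal A$ put

$$\hat f(t)=\int f(W)e^{-W(t)/2}\,dW.$$

Integration by parts shows that $t_it_j\hat f$ is again of this form. Consequently, inserting into the integral an even polynomial in $t$, with coefficients smooth in $W$, gives a function $\hat f_0$. Inserting an odd polynomial gives $\sum_it_i\hat f_i$. Here $f_0,\dots,f_m\in\mathcal A$.

Let $\Pi'$ be the distribution of $g_l(W)$, where $W$ has density $\omega$ and $l$ is independent and uniform on $\{1,\dots,N\}$. For $\Pi$ we first allow signed weights $h_l(W)\,dW$ on the views $g_l(W)$, with

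$$h_l=\sum_{j<J}\sigma^{2j}h_{lj},\qquad h_{lj}\in\mathcal A.$$

Apply Lemma 4.1 to both mixtures. The terms of orders $1$ and $\sigma$ agree if $h_{l0}=\omega/N+\tilde h_l$, where

$$\sum_l\tilde h_l=0,\qquad\sum_l\tilde h_l\,(b_{g_l}+c_{g_l})(t)=\omega\,\delta\cdot t.$$

By Proposition 4.1 this linear system has a right inverse that is smooth in $W$. It therefore has a solution with $|\tilde h_l|\le C\|\delta\|\omega$. Fix $\delta\ne0$ so that $h_{l0}\ge\omega/(2N)$. This choice does not involve $J$.

Suppose the weights of index less than $j$ have been chosen. By the parity in Lemma 4.1 and the integration by parts above, the terms of orders $\sigma^{2j}$ and $\sigma^{2j+1}$ agree if

$$\sum_lh_{lj}=f_0,\qquad\sum_lh_{lj}\,(b_{g_l}+c_{g_l})(t)=\sum_if_it_i,$$

for certain known functions $f_0,\dots,f_m\in\mathcal A$. The same right inverse solves this system in $\mathcal A$. We thus obtain (4.5) with a signed measure $\Pi$, whose total mass is then $1+O(\sigma^{2J})$.

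For some $d\ge1$ we have $h_l\ge\omega\{1/(2N)-C_J\sigma^2\psi^{-d}\}$. The weights can therefore be negative only where $\psi=O(\sigma^{2/d})$, and their negative parts have mass smaller than any power of $\sigma$. Deleting these parts and renormalizing preserves (4.5). □

**5. Applications.** We return to the three settings considered in [12], Section 5, under the model (2.1).

EXAMPLE 5.1. Equal spacing of four windows is tested there through the hypothesis $\theta=4/3$, which is not a harmonic value. Consider any shape test that has level $\alpha$ for all $\Pi$ on $\mathcal G$. By Theorem 3.1, its power against each alternative $(\theta,\Pi_\theta)$ with $0<|\theta-4/3|<\epsilon$ is at most $\alpha$, however many photographs are taken. Likewise, a shape confidence region with coverage $1-\alpha$ throughout the model has expected length at least $2\epsilon(1-\alpha)$ under the common distribution.

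EXAMPLE 5.2. The comparison of two buildings uses five planar landmarks, so $k=m+3$. For generic shapes, and in the range of Theorem 4.1, no other frame, embedding or resampling scheme improves the minimax rate of the extrinsic mean.

EXAMPLE 5.3. The face data have six planar landmarks, and hence two axes. Each axis is the shape of five landmarks. Theorem 4.1 therefore applies to any method that estimates each axis from the observations of that axis alone, as the extrinsic mean does. The same holds for every $k>m+3$.

REMARK 5.1. The term $\sigma^2$ dominates only when $n$ exceeds order $\sigma^{-2}$. The bounds limit what many images can achieve, and they say little about the small, concentrated samples analyzed in [12].

**6. Two strategies for reducing the bias.** The first strategy is to keep the landmark coordinates. It is the usual correction for normal measurement error [18], and we include it for comparison.

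PROPOSITION 6.1. *For any $m$ and $k\ge m+3$, and bounded $\sigma$, there is an estimator based on $Y_1,\dots,Y_n$ with risk at most $C\sigma/\sqrt n$.*

PROOF. Write a coordinate $\theta_i$ of $\iota$ as a ratio $N/D$ of polynomials, with $D>0$ in general position. For a polynomial $P$ put $\tilde P=e^{-\sigma^2\Delta/2}P$, so that $\mathbb E\tilde P(\mu+\sigma Z)=P(\mu)$. Estimate $\theta_i$ by $\sum_r\tilde N(Y_r)/\sum_r\tilde D(Y_r)$, and project the resulting vector on $\Theta$.

Given the views, the average of $\tilde N-\theta_i\tilde D$ has mean zero, and the average of $\tilde D$ has mean bounded away from zero. Both have variance $O(\sigma^2/n)$. Chebyshev's inequality gives the bound. □

Thus the ambiguity in Theorem 3.1 is created by the reduction to shape. The second strategy retains that reduction but uses more landmarks.

PROPOSITION 6.2. *Suppose that $k\ge2m+5$ and that, for every $\theta\in\Theta$, no quartic hypersurface contains $x(\theta)$. Then $R_n(\sigma)\le C(\sigma/\sqrt n+\sigma^4)$ for $\sigma\le1$.*

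PROOF. Apply a fixed view in $\mathcal G$, so that the points $x_i$ of $x(\theta)$ lie in $\mathbb R^m$. A constant vector field on the image pulls back under $g$ to $\xi(x)=\lambda(x)(v-v_0x)$, where $\lambda$ is affine and $\lambda(0)v_0+\nabla\lambda\cdot v=0$. Differentiation gives

$$(\xi\cdot\nabla)\xi=-2v_0\lambda\xi,\qquad\operatorname{div}\xi=-(m+1)v_0\lambda.$$

The Laplacian of the image therefore pulls back to

$$\sum_{j,l}M^{jl}\partial_j\partial_l+\frac2{m+3}\sum_{j,l}(\partial_jM^{jl})\partial_l,$$

where $M=\sum\xi\xi^T$, summed over the coordinate fields, has polynomial entries of degree at most four. This is a case of the projectively equivariant symbol calculus of [10]. Since $\iota$ is invariant, the forms $W_g$ and $b_g$, defined at $\theta$ as in Section 4, are linear functions of $M$.

The map $M\mapsto W$ is injective. Indeed, for each $i$ choose two disjoint frames among the other landmarks. The coordinates of $x_i$ in these two frames are functions of the shape that have only the landmark $x_i$ in common. Their cross-covariance under $W$ is $M(x_i)$ multiplied on both sides by invertible matrices. Thus $W$ determines every $M(x_i)$, and these determine $M$. Hence $b_g=\beta_\theta(W_g)$ for a linear map $\beta_\theta$ that is smooth in $\theta$ and does not depend on $g$.

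Let $X_r=\iota(Y_r)$, replaced by $\theta_0$ when its distance from $\Theta$ exceeds one. With $\bar W=\int W_g\,\Pi(dg)$, Taylor's formula gives

$$\mathbb EX_r=\theta+\sigma^2\beta_\theta(\bar W)+O(\sigma^4),\qquad \mathbb E(X_r-\theta)(X_r-\theta)^T=\sigma^2\bar W+O(\sigma^4).$$

The sample covariance $\hat V$, with divisor $n$, satisfies $\mathbb E\|\hat V-\sigma^2\bar W\|=O(\sigma^2/\sqrt n+\sigma^4)$. Let $\tilde\theta$ be the projection of $\bar X$ on $\Theta$, so that $\mathbb E\|\tilde\theta-\theta\|=O(\sigma/\sqrt n+\sigma^2)$. The projection of $\bar X-\beta_{\tilde\theta}(\hat V)$ on $\Theta$ then has the stated risk. □

REMARK 6.1. Proposition 6.2 applies to generic configurations with $k\ge7$ on the line and $k\ge15$ in the plane, when $\Theta$ is small. Some restriction on $k$ in Theorem 4.1 is therefore necessary. We have not determined the minimax rate for intermediate $k$. Nor have we decided whether exact nonidentifiability holds for $m\ge2$, or at the harmonic cross-ratios.

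## REFERENCES

[1] DEVILLIERS, L., ALLASSONNIÈRE, S., TROUVÉ, A. and PENNEC, X. (2017). Inconsistency of template estimation by minimizing of the variance/pre-variance in the quotient space. arXiv:1706.10125.

[2] EISENBUD, D. and POPESCU, S. (2000). The projective geometry of the Gale transform. *J. Algebra* **230** 127–173.

[3] GOODALL, C. R. and MARDIA, K. V. (1999). Projective shape analysis. *J. Comput. Graph. Statist.* **8** 143–168.

[4] HÖRMANDER, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, Berlin.

[5] HOTTA, R., TAKEUCHI, K. and TANISAKI, T. (2008). *D-Modules, Perverse Sheaves, and Representation Theory*. Birkhäuser, Boston.

[6] HOTZ, T., KELMA, F. and KENT, J. T. (2016). Manifolds of projective shapes. arXiv:1602.04330.

[7] KENT, J. T. and MARDIA, K. V. (1997). Consistency of Procrustes estimators. *J. Roy. Statist. Soc. Ser. B* **59** 281–290.

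[8] KENT, J. T. and MARDIA, K. V. (2012). A geometric approach to projective shape and the cross ratio. *Biometrika* **99** 833–849.

[9] KIEFER, J. and WOLFOWITZ, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

[10] LECOMTE, P. B. A. and OVSIENKO, V. YU. (1999). Projectively equivariant symbol calculus. *Lett. Math. Phys.* **49** 173–196.

[11] MARDIA, K. V., GOODALL, C. and WALDER, A. (1996). Distributions of projective invariants and model-based machine vision. *Adv. in Appl. Probab.* **28** 641–661.

[12] MARDIA, K. V. and PATRANGENARU, V. (2005). Directions and projective shapes. *Ann. Statist.* **33** 1666–1699.

[13] MARÍN, D., PEREIRA, J. V. and PIRIO, L. (2006). On planar webs with infinitesimal automorphisms. In *Inspired by S. S. Chern* 351–364. World Scientific, Hackensack, NJ.

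[14] MAYBANK, S. J. (1995). Probabilistic analysis of the application of the cross ratio to model based vision. *Internat. J. Comput. Vision* **16** 5–33.

[15] MIOLANE, N., HOLMES, S. and PENNEC, X. (2017). Template shape estimation: Correcting an asymptotic bias. *SIAM J. Imaging Sci.* **10** 808–844.

[16] MORREY, C. B. and NIRENBERG, L. (1957). On the analyticity of the solutions of linear elliptic systems of partial differential equations. *Comm. Pure Appl. Math.* **10** 271–290.

[17] PUMIR, T., SINGER, A. and BOUMAL, N. (2021). The generalized orthogonal Procrustes problem in the high noise regime. *Inf. Inference* **10** 921–954.

[18] STEFANSKI, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18** 4335–4358.

[19] TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

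[20] WIJSMAN, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* **29** 1028–1045.
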